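# The Function-Compression Capacity of Vector-Linear Functions: A Formula for Three Encoders and Undecidability for Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed source coding model of Guang, Sun and Zhang, each of $m$ encoders observes a subset of $s$ sources, and one decoder must compute a vector-linear function of the sources with zero error. They determined the function-compression capacity for $s=3$ and $m\le 3$, and asked for a characterization in larger models. We prove that no effective exact characterization exists. Over every finite field, it is undecidable whether the capacity of a model with five encoders equals the cut-set bound, even when each source is observed by exactly two encoders. The capacity here is taken over all codes, linear or not. The result also holds for vanishing error and for linear codes. The proof uses the polynomial Freiman–Ruzsa theorem to extract an approximate solution of a system of matrix equations from an arbitrary near-optimal code.

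For three encoders we determine the entire rate region, for every number of sources, connectivity state and vector-linear function, and we show that linear codes are optimal. For four encoders we prove that the capacity of linear codes is a computable rational number, so five is the exact threshold for linear codes. We also show that, over large prime fields, nonlinear codes can do strictly better with four encoders. The unrestricted four-encoder problem remains open.

## I. Introduction

Consider a few relays, such as satellites, that hear overlapping groups of transmitters and report to one station over links of limited bandwidth. Often the station needs only some linear combinations of the data. Guang, Sun and Zhang [1] formalized this as a model $(s,m,\Omega,T)$ with $s$ sources, $m$ encoders, a connectivity state $\Omega$ and a target matrix $T$. Its function-compression capacity is the least load per link at which the target can be computed without error. They found this capacity for three sources and at most three encoders. They then asked whether it can be characterized for $s\ge3$ and $m\ge4$.

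The model has one hop, one decoder and a linear target, so one might expect a longer list of rank inequalities, or a linear program, to settle it. We show that this is true for three encoders and impossible for five.

### A. Related Works

The model is a special case of network function computation [2]. The strong-partition bound of [3] applies to it and was shown in [1] not to be tight. Xu and Ge [4] characterized the capacity of linear codes by an optimization over row spaces of unbounded block length. They evaluated it for MDS targets with cyclic access in several regimes.

H. Sun [5] studied the more general setting in which encoders observe linear functions of the data. He solved the case of two encoders and related the case of three to the four subspace problem. He also used the Plünnecke–Ruzsa inequality in a converse. The link with subspace classification in Section VI follows his point of view. Con and Tamo [6] gave nonlinear schemes over prime fields for a related repair problem.

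Undecidability is known for the solvability of general networks [7], for approximate linear representations of matroids [8], and for limits of entropy vectors [9]. The coding problems obtained in this way have an unbounded number of coding nodes and decoders. Our reduction starts, as in Kühne and Yashfe [8], from a sofic group with undecidable word problem [10]. The new difficulty is to carry it out with five encoders and one decoder, and against nonlinear codes that only approach the bound. A boundary between four and five subspaces also appears in Baur's work on first-order theories [11], [12].

### B. Contributions and Organization of the Paper

- Section II defines the model and its capacities. Section III contains preparatory results.
- Section IV proves the main result. For every finite field and every fixed $m\ge5$, it is undecidable whether the capacity equals the cut-set bound (Theorem 1). The number of sources and the matrix $T$ are part of the input.
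- Section V gives the rate region of every model with three encoders (Theorem 3). It contains the capacities found in [1] for three sources.
- Section VI treats four encoders. The capacity of linear codes is rational and computable (Theorem 4), but it can exceed the true capacity (Theorem 5).
- Section VII lists the questions that remain.

## II. Model and Capacities

A model $(s,m,\Omega,T)$ over $\mathbb F_q$ has sources $\sigma_1,\dots,\sigma_s$ and encoders indexed by $[m]=\{1,\dots,m\}$. The connectivity state $\Omega$ specifies, for each source $\sigma_i$, the nonempty set $\Gamma_{\sigma_i}\subseteq[m]$ of encoders that observe it. The matrix $T$ has size $s\times r$ and rank $r\geq1$.

In a $k$-shot code, the source messages are the columns of a matrix $\boldsymbol x\in\mathbb F_q^{k\times s}$. Encoder $j$ applies an arbitrary function $\varphi_j$ to the columns it observes and uses $n_j=\lceil\log_q|\mathrm{Im}\,\varphi_j|\rceil$ symbols. The code is *admissible* if the decoder recovers $\boldsymbol xT$ for every $\boldsymbol x$.

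The *function-compression capacity* $\mathcal C$ is the infimum of $\max_j n_j/k$ over all admissible codes. The *linear capacity* $\mathcal C_{\rm lin}$ is the same infimum over codes with $\mathbb F_q$-linear encoders. The *rate region* is the closure of the set of tuples $(R_1,\dots,R_m)$ such that some admissible code has $n_j/k\le R_j$ for all $j$.

A tuple is *achievable with vanishing error* if there is a sequence of codes with $k\to\infty$ and $\limsup n_j/k\le R_j$ whose error probability for uniform $\boldsymbol x$ tends to zero. Let $\mathcal C_\epsilon$ be the least $R$ for which $(R,\dots,R)$ is achievable in this sense. The minimum exists by a diagonal argument.

For $\Gamma\subseteq[m]$, let $E_\Gamma\subseteq\mathbb F_q^s$ be the coordinate subspace of the sources with $\Gamma_{\sigma_i}\subseteq\Gamma$. Put
$$W_\Gamma=E_\Gamma T,\qquad K=\{e\in\mathbb F_q^s:\ eT=0\},\qquad \mathcal C_{\rm cut}=\max_{\Gamma\neq\emptyset}\frac{\dim W_\Gamma}{|\Gamma|}.$$
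Thus $W_\Gamma$ is the row space of the matrix called $T[I_\Gamma]$ in [1], and $\mathcal C_{\rm cut}$ is the cut-set bound. We have
$$\mathcal C_{\rm cut}\le\mathcal C_\epsilon\le\mathcal C\le\mathcal C_{\rm lin}.\tag{1}$$
The first inequality follows from (2) below, and the second from repeating a code.

## III. Preparatory Results

### A. Linear Codes as Families of Subspaces

**Lemma 1.** *An admissible linear $k$-shot code with at most $n_j$ symbols at encoder $j$ exists if and only if there are subspaces $B_j\subseteq\mathbb F_q^r\otimes\mathbb F_q^k$ with $\dim B_j\le n_j$ and*
$$W_\Gamma\otimes\mathbb F_q^k\subseteq\sum_{j\in\Gamma}B_j\qquad\text{for all }\Gamma\subseteq[m].$$

*Proof.* The decoder of an admissible linear code can be taken to be linear. Let $B_j$ be the image of the $j$th message space under it. Inputs supported on a single source give the inclusions.

Conversely, each symbol of $\sigma_i$ enters $\boldsymbol xT$ with a coefficient vector in $W_{\Gamma_{\sigma_i}}\otimes\mathbb F_q^k$. Split this vector into parts in the spaces $B_j$, $j\in\Gamma_{\sigma_i}$. Encoder $j$ sends the sum of its parts, weighted by the source symbols. The decoder adds the messages. ∎

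### B. Entropy Along a Subspace

Fix a sequence of codes with $k\to\infty$ and vanishing error. Let $\boldsymbol x$ be uniform and let $Y_j$ be the $j$th message. Put $Y_\Gamma=(Y_j)_{j\in\Gamma}$, $Y=Y_{[m]}$ and $f=\boldsymbol xT$. Entropies are to base $q$, and $a\lesssim b$ means $a\le b+o(k)$. Fano's inequality gives $H(f\mid Y)\lesssim0$.

For a subspace $S\subseteq\mathbb F_q^s$, let $\boldsymbol x\bmod S$ be obtained by reducing every row of $\boldsymbol x$ modulo $S$. For a function $Y'$ of $\boldsymbol x$, put
$$h_S(Y')=H(Y'\mid\boldsymbol x\bmod S).$$

**Lemma 2.**

1. *The quantity $h_S(Y')$ is nondecreasing in $S$, and $h_{S+S'}(Y')\le h_S(Y')+h_{S'}(Y')$.*
2. *If $S\subseteq E_\Gamma$, then $h_S(Y_j)=0$ for $j\notin\Gamma$, and $h_S(Y)=h_S(Y_\Gamma)\le\sum_{j\in\Gamma}h_S(Y_j)$.*
3. *We have $h_S(Y)\gtrsim k\dim(ST)+h_{S\cap K}(Y)$.*

*Proof.* Monotonicity and part 2 are immediate. Let $a,b,c$ be the reductions of $\boldsymbol x$ modulo $S$, $S'$ and $S+S'$. Then $I(a;b\mid c)=0$. Subadditivity follows from the Shannon inequality
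$$H(Y'\mid c)\le H(Y'\mid a,c)+H(Y'\mid b,c)+I(a;b\mid c).$$
For part 3, write $H(Y\mid a)=H(f\mid a)+H(Y\mid f,a)-H(f\mid Y,a)$. Here $H(f\mid a)=k\dim(ST)$, and $(f,a)$ is equivalent to $\boldsymbol x\bmod(S\cap K)$. ∎

Taking $S=E_\Gamma$ gives
$$\sum_{j\in\Gamma}H(Y_j)\ \ge\ h_{E_\Gamma}(Y_\Gamma)\ \gtrsim\ k\dim W_\Gamma+h_{E_\Gamma\cap K}(Y).\tag{2}$$

### C. Extracting Affine Structure

In this subsection $p$ is a fixed prime and $G$ is an $\mathbb F_p$-space of dimension $\nu\to\infty$. Entropies are to base $p$, and $\lesssim$ hides a term $o(\nu)$. All random variables take finitely many values. The Ruzsa distance of two $G$-valued variables is
$$\Delta[X;X']=H(\tilde X-\tilde X')-\tfrac12H(X)-\tfrac12H(X'),$$
where $\tilde X,\tilde X'$ are independent copies of $X,X'$. We use three known results.

- **(T1)** *Entropic Balog–Szemerédi–Gowers lemma* ([13, Lemma A.2], after [14]). For $G$-valued $a,b$, the average of $\Delta[(a\mid a+b=c);(b\mid a+b=c)]$ over the value $c$ of $a+b$ is at most $2H(a)+2H(b)+2H(a+b)-3H(a,b)$.
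- **(T2)** *Polynomial Freiman–Ruzsa theorem* [15, Theorem 1.3]. For $G$-valued $X,X'$ there is a subspace $S\subseteq G$ with $\Delta[X;\mathrm{Unif}(S)]\le c_p\,\Delta[X;X']$. The constant $c_p$ depends only on $p$.
- **(T3)** *Strong functional representation lemma* [16]. For every pair $(X,C)$ there are a variable $\xi$ independent of $X$ and a function $\gamma$ such that $(X,\gamma(X,\xi))$ has the law of $(X,C)$ and $H(\gamma(X,\xi)\mid\xi)\le I(X;C)+O(\log(2+I(X;C)))$.

**Lemma 3.** *Let $a,b$ be $G$-valued and let $\Xi$ be any variable. Suppose that $H(a\mid\Xi)$, $H(b\mid\Xi)$ and $H(a+b\mid\Xi)$ are $\lesssim\nu/3$, and that $H(a,b\mid\Xi)\gtrsim2\nu/3$. Then there is a random affine subspace $C\ni a$ with $\mathbb E\dim C\lesssim\nu/3$ and $H(a\mid\Xi,C)\gtrsim\nu/3$.*

*Proof.* Put $\omega=(\Xi,a+b)$. Applying (T1) for each value of $\Xi$ gives $\mathbb E\,\Delta[(a\mid\omega);(b\mid\omega)]\lesssim0$. By (T2), there are subspaces $S_\omega$ with $\mathbb E\,\Delta[(a\mid\omega);\mathrm{Unif}(S_\omega)]\lesssim0$.

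For any $X$ and $S$,
$$2\Delta[X;\mathrm{Unif}(S)]=2H(X\bmod S)+\dim S-H(X),\qquad H(X)\le H(X\bmod S)+\dim S.$$
Hence both $H(X\bmod S)$ and $\dim S-H(X)$ are at most $2\Delta[X;\mathrm{Unif}(S)]$.

Let $C=a+S_\omega$. Then $H(C\mid\omega)\lesssim0$ and $\mathbb E\dim C\lesssim H(a\mid\omega)\lesssim\nu/3$. Finally,
$$H(a\mid\Xi,C)\ge H(a\mid\omega)-H(C\mid\omega)\gtrsim H(a,b\mid\Xi)-H(a+b\mid\Xi)\gtrsim\nu/3.\qquad∎$$

In our application, this affine subspace depends on the messages of all the encoders. The next lemma replaces it by one that a single message almost determines.

**Lemma 4.** *Let $z$ be $G$-valued, let $Y'$ be any variable, and let $C\ni z$ be a random affine subspace. Suppose that $H(z\mid Y')\lesssim\nu/3$, $\mathbb E\dim C\lesssim\nu/3$ and $H(z\mid Y',C)\gtrsim\nu/3$. Then there is an affine subspace $C'\ni z$, a function of $(Y',z)$, with $H(C'\mid Y')\lesssim0$ and $\mathbb E\dim C'\lesssim\nu/3$.*

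*Proof.* The hypotheses give $I(z;C\mid Y')\lesssim0$. For each value of $Y'$, apply (T3) to the conditional law of $(z,C)$. The additive loss is $O(\log\nu)$. Fix a value of $\xi$ of positive probability that minimizes $2H(\gamma(z,\xi))+\mathbb E\dim\gamma(z,\xi)$, and let $C'=\gamma(z,\xi)$. Since $\xi$ is independent of $z$, we still have $z\in C'$.

Averaging over $Y'$ gives
$$2H(C'\mid Y')+\mathbb E\dim C'\lesssim\nu/3.$$
On the other hand, $H(C'\mid Y')+\mathbb E\dim C'\ge H(z\mid Y')\gtrsim\nu/3$. Both claims follow. ∎

## IV. Undecidability for the Model $(s,5,\Omega,T)$

**Theorem 1.** *Fix a prime power $q$ and an integer $m\ge5$. No algorithm decides, for a given model $(s,m,\Omega,T)$ over $\mathbb F_q$, whether $\mathcal C=\mathcal C_{\rm cut}$. The same holds with $\mathcal C_\epsilon$ or $\mathcal C_{\rm lin}$ in place of $\mathcal C$. For $m=5$, it holds even if every source is observed by exactly two encoders.*

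### A. The Models and an Intuitive Explanation

Let $p$ be the characteristic of $\mathbb F_q$.

**Definition 1.** A *frame* consists of invertible $d\times d$ matrices $g_1=I,g_2,g_3$ and $A_1,\dots,A_5$ over $\mathbb F_p$ such that
$$A_4=-(A_1+A_2+A_3),\qquad A_5=-(A_1g_1+A_2g_2+A_3g_3).$$

A frame defines a model as follows. Take the complete graph on the five encoders and delete the edge $\{4,5\}$. On each of the nine remaining edges $\{i,j\}$, place $d$ sources observed by $i$ and $j$ only. Write them as a vector $x_{ij}\in\mathbb F_q^d$, with $x_{ji}=-x_{ij}$.

Encoder $j$ can compute $z_j=\sum_i x_{ji}$. The tuple $z=(z_1,\dots,z_5)$ ranges over all tuples with sum zero. Put
$$u=A_4^{-1}z_4,\qquad w=A_5^{-1}z_5,\qquad f_j=z_j-A_j(u+g_jw)\quad(j=1,2,3).\tag{3}$$
Then $f_1+f_2+f_3=0$. The target function is $f=(f_1,f_2)$.

By (3), $z$ is determined by $f$ together with any pair $z_i,z_j$, $i\ne j$, that includes $z_4$ or $z_5$. The complement of each triangle $\Gamma$ of the graph is such a pair. For inputs in $E_\Gamma$, the tuple $z$ ranges over a space of dimension $2d$ and vanishes outside $\Gamma$. So $f$ is injective on this space. Therefore $\dim W_\Gamma=2d$, and $E_\Gamma\cap K$ consists of the circulations around $\Gamma$.

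We also have $\dim W_\Gamma=0$ for singletons, $\dim W_\Gamma\le d$ for pairs, and $r=2d$. Hence
$$\mathcal C_{\rm cut}=2d/3.$$

To see how this bound might be reached, let $q=p$. In $k$ shots, each $z_j$ lies in the space
$$G=\mathbb F_p^d\otimes\mathbb F_p^k,\qquad\nu=\dim G=dk,$$
on which the matrices of the frame act through the first factor. Suppose encoder $j$ sends $z_j$ modulo $A_jU$, where $U\subseteq G$ has dimension $\nu/3$.

If $A_1U+A_2U+A_3U=G$, the changes of $z$ that the decoder cannot see form a space of dimension $2\nu/3$. If $U$ is also invariant under $g_2$ and $g_3$, then changing $(u,w)$ within $U\times U$ while fixing $f$ already accounts for all these changes. So $f$ is decodable. Similar conditions occur in interference alignment for the repair of storage codes [17]. We show that, in an approximate form, they are necessary for every code.

For two sequences of subspaces, write $U\approx U'$ if $\dim(U+U')-\dim(U\cap U')=o(\nu)$. This is an equivalence relation, and it is preserved by sums and by linear maps.

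**Definition 2.** A frame is *alignable* if there is a sequence of integers $k\ge1$ and subspaces $U\subseteq G$ such that
$$\dim U=\nu/3+o(\nu),\qquad g_2U\approx g_3U\approx U,\qquad A_1U+A_2U+A_3U\approx G.\tag{4}$$

### B. When the Cut-Set Bound Is Tight

**Theorem 2.** *If the frame is alignable, then $\mathcal C_\epsilon=\mathcal C=\mathcal C_{\rm lin}=2d/3$. Otherwise all three capacities exceed $2d/3$.*

*Proof.* The matrix $T$ has entries in $\mathbb F_p$. A $k$-shot code over $\mathbb F_q$ is therefore a $(k\log_pq)$-shot code over $\mathbb F_p$, with no larger rate. A linear code over $\mathbb F_p$ extends to one over $\mathbb F_q$. So by (1) we may assume $q=p$ and prove two statements: $\mathcal C_\epsilon=2d/3$ implies alignability, and alignability implies $\mathcal C_{\rm lin}\le2d/3$.

We begin with the converse. Take a sequence of codes with vanishing error and $H(Y_j)\lesssim2\nu/3$ for all $j$.

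*Step 1: each message is almost a function of $z_j$.* For a triangle $\Gamma$, inequality (2) reads
$$2\nu\gtrsim\sum_{j\in\Gamma}H(Y_j)\ge h_{E_\Gamma}(Y_\Gamma)\gtrsim2\nu+h_{E_\Gamma\cap K}(Y).\tag{5}$$
Hence $H(Y_j)\gtrsim2\nu/3$ for every $j$, and $h_{E_\Gamma\cap K}(Y)\lesssim0$ for every triangle.

The neighbours of $j$ induce a connected subgraph. So the kernel of $x\mapsto z_j$ is spanned by $E_{[5]\setminus\{j\}}$ and the circulations around the triangles through $j$. Parts 1 and 2 of Lemma 2 give $H(Y_j\mid z_j)\lesssim0$. Consequently
$$H(z_j\mid Y_j)=\nu-H(Y_j)+H(Y_j\mid z_j)\lesssim\nu/3.\tag{6}$$

*Step 2: each message almost determines an affine subspace.* Put $\Xi=(Y,f)$. Since $H(z)=4\nu$ and $H(\Xi)\lesssim10\nu/3$, we have $H(z\mid\Xi)\gtrsim2\nu/3$. For $j\in[5]$, choose
$$(a,b)=\begin{cases}(u+g_jw,\,-u),&j\le3,\\(u,\,w),&j=4,\\(w,\,u),&j=5.\end{cases}$$
In each case $z_j-A_ja$ is a function of $f$. Given $f$, each of $a$, $b$ and $a+b$ is equivalent to one of $z_1,\dots,z_5$, and $(a,b)$ is equivalent to $z$. By (6), Lemma 3 applies.

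Map the resulting affine subspace by the affine bijection that sends $a$ to $z_j$. This bijection is determined by $\Xi$. We obtain $C_j\ni z_j$ with $\mathbb E\dim C_j\lesssim\nu/3$ and
$$H(z_j\mid Y_j,C_j)\ge H(z_j\mid\Xi,C_j)\gtrsim\nu/3.$$
Lemma 4, with $Y'=Y_j$, now gives affine subspaces $C_j'\ni z_j$. Write the direction space of $C'_j$ as $A_jU_j$, and put $\tilde Y_j=(Y_j,C_j')$. Then
$$H(\tilde Y_j)\lesssim2\nu/3,\qquad\mathbb E\dim U_j\lesssim\nu/3.\tag{7}$$

*Step 3: two dimension bounds.* Define the random subspace
$$D=\{(u',w')\in U_4\times U_5:\ u'+g_jw'\in U_j\text{ for }j=1,2,3\}.$$
Given $f$ and $\tilde Y_1,\dots,\tilde Y_5$, the pair $(u,w)$ lies in one coset of $D$. By (7) and $H(f\mid Y)\lesssim0$,
$$\mathbb E\dim D\ge H(z\mid\tilde Y_1,\dots,\tilde Y_5,f)\gtrsim2\nu/3.\tag{8}$$

Next take $\Gamma=\{1,2,3\}$. By (5) and (7),
$$I(\tilde Y_\Gamma;\boldsymbol x\bmod E_\Gamma)\le H(\tilde Y_\Gamma)-h_{E_\Gamma}(Y_\Gamma)\lesssim0.$$
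The sum $z_1+z_2+z_3=-z_4-z_5$ is uniform on $G$ and is a function of $\boldsymbol x\bmod E_\Gamma$. Given $\tilde Y_\Gamma$, it lies in one coset of $Q=A_1U_1+A_2U_2+A_3U_3$. Hence
$$\mathbb E\dim Q\ge H(z_1+z_2+z_3\mid\tilde Y_\Gamma)\gtrsim\nu.\tag{9}$$

*Step 4: choosing one outcome.* Let $t_j=\dim U_j$. Consider the random variables
$$\nu-\dim Q,\qquad t_1+t_2+t_3-\dim Q,\qquad t_i+t_j-\dim D,$$
where $\{i,j\}$ runs over the pairs that meet $\{4,5\}$. They are all nonnegative; for the last kind, this is because $D$ embeds in $U_i\times U_j$. By (7)–(9), each has mean $o(\nu)$. Fix an outcome at which their sum is at most its mean.

At this outcome, $t_j=\frac12\dim D+o(\nu)=\nu/3+o(\nu)$ for every $j$. In particular $D$ has codimension $o(\nu)$ in $U_4\times U_5$. Intersecting $D$ with $U_4\times0$ shows that $U_4\approx U_j$ for $j\le3$. Intersecting it with $0\times U_5$ shows that $g_jU_5\approx U_j$. Since $g_1=I$, the space $U=U_4$ satisfies (4). This proves the converse.

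We turn to achievability. Let $U$ satisfy (4), and let encoder $j$ send $z_j\bmod A_jU$. This takes $2\nu/3+o(\nu)$ symbols. The tuples $z$ for which all these messages vanish form the space
$$D_0=\Big\{z\in\prod_jA_jU:\ \sum_jz_j=0\Big\},\qquad\dim D_0\le5\dim U-\dim(A_1U+A_2U+A_3U)=2\nu/3+o(\nu).$$
It contains the tuple with $f=0$ and parameters $(u,w)$ whenever $u\in U$ and $w\in U\cap g_2^{-1}U\cap g_3^{-1}U$. These tuples form a space of dimension $2\nu/3-o(\nu)$. Hence $\dim f(D_0)=o(\nu)$.

Choose a linear map $\lambda$ of rank $o(\nu)$ that is injective on $f(D_0)$. The value $\lambda(f)$ is a sum of five linear terms, one in each $z_j$. Let each encoder send its term as well. If all messages vanish, then $f\in f(D_0)$ and $\lambda(f)=0$, so $f=0$. The linear code is therefore admissible, and its rate tends to $2d/3$. ∎

### C. From Matrix Equations to Frames

An *elementary system* is a finite list of equations in noncommuting variables, each of one of the forms
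$$X_a=I,\qquad X_a=X_b+X_c,\qquad X_a=X_bX_c,$$
with $a,b,c$ distinct. A system is *approximately solvable* if, for every $\eta>0$, there are $N\ge1$ and $N\times N$ matrices over $\mathbb F_p$ for which the two sides of each equation differ by a matrix of rank at most $\eta N$.

The next construction expresses equations as invariance conditions on subspaces, in the spirit of von Staudt constructions [8] and of [18].

**Lemma 5.** *From an elementary system one can compute a frame that is alignable if and only if the system is approximately solvable.*

*Proof.* Let $\alpha$ range over the variables and the equations of the system. Choose a finite extension $\mathbb K$ of $\mathbb F_p$ and nonzero elements $\theta_\alpha\in\mathbb K$ with distinct minimal polynomials over $\mathbb F_p$. Identify $\mathbb F_p^d$ with $\bigoplus_\alpha\mathbb K^3$, and let $g$ multiply block $\alpha$ by $\theta_\alpha$.

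Let $M$ vanish on the blocks of variables. On the block of an equation, let $M$ send $(e_0,e_1,e_2)$ to the vector with the following components and with all other components zero.

| Equation | Block $a$ | Block $b$ | Block $c$ |
|---|---|---|---|
| $X_a=I$ | $(e_0,e_0,0)$ | | |
| $X_a=X_b+X_c$ | $(e_0,e_1+e_2,0)$ | $(e_0,e_1,0)$ | $(e_0,e_2,0)$ |
| $X_a=X_bX_c$ | $(e_0,e_2,0)$ | $(e_1,e_2,0)$ | $(e_0,e_1,0)$ |

On every block put $J_1(e_0,e_1,e_2)=(0,e_0,0)$ and $J_2(e_0,e_1,e_2)=(0,0,e_0)$. Define
$$g_2=g,\quad g_3=g+M,\quad A_1=I,\quad A_2=I+J_1,\quad A_3=-(I+J_2).$$
Then
$$-A_4=I+J_1-J_2,\qquad -A_5=I+(J_1-J_2)g-(I+J_2)M.$$
All these matrices are block triangular with invertible diagonal blocks, so they form a frame. For every subspace $U$,
$$A_1U+A_2U+A_3U=U+J_1U+J_2U.\tag{10}$$
In $k$ shots we have $G=\bigoplus_\alpha\mathcal E^3$, where $\mathcal E=\mathbb K\otimes\mathbb F_p^k$. The dimension of $\mathcal E$ is a fixed positive fraction of $\nu$.

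Suppose first that $U$ satisfies (4). Call a fixed $d\times d$ matrix $L$ *good* if $U+LU\approx U$. The good matrices form an $\mathbb F_p$-algebra containing $g$ and $M$. By the Chinese remainder theorem, the projection $\pi_\alpha$ onto block $\alpha$ is a polynomial in $g$, so it is good. Thus $U\approx\bigoplus_\alpha\pi_\alpha U$, and we may assume that $U=\bigoplus_\alpha U_\alpha$.

Let $P$ project every block onto its first coordinate. By (4) and (10),
$$\nu-o(\nu)\le\dim U+2\dim PU,$$
so $\dim PU\ge\nu/3-o(\nu)$. Both $U$ and $PG$ have dimension $\nu/3+o(\nu)$. Hence each first-coordinate projection $U_\alpha\to\mathcal E$ has kernel and cokernel of dimension $o(\nu)$. After another change of dimension $o(\nu)$, we may assume that
$$U_\alpha=\{(e,X_\alpha e,X'_\alpha e):\ e\in\mathcal E\}$$
for $\mathbb F_p$-linear maps $X_\alpha,X_\alpha'$ of $\mathcal E$.

Let $\beta$ be an equation and $a$ a variable in it. Since $\pi_aM\pi_\beta$ is good, it maps $U_\beta$ into $U_a$ up to a space of dimension $o(\nu)$. Write $\equiv$ for equality up to rank $o(\nu)$. The three rows of the table then give, respectively:

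- $X_a\equiv I$;
- $X_a\equiv X_\beta+X'_\beta$, $\ X_b\equiv X_\beta$ and $X_c\equiv X_\beta'$;
- $X_a\equiv X_\beta'$, $\ X_bX_\beta\equiv X'_\beta$ and $X_c\equiv X_\beta$.

So the system is approximately solvable.

Conversely, take a sequence of $k\times k$ approximate solutions with $\eta\to0$, and let them act $\mathbb K$-linearly on $\mathcal E$. For a variable, put $U_a=\{(e,X_ae,0)\}$. For the three kinds of equation, let $U_\beta$ be, respectively,
$$\{(e,0,0)\},\qquad\{(e,X_be,X_ce)\},\qquad\{(e,X_ce,X_bX_ce)\}.$$
The direct sum $U$ has dimension $\nu/3$. It satisfies $gU=U$, $U+MU\approx U$ and $U+J_1U+J_2U=G$. By (10), the frame is alignable. ∎

The following lemma adapts the reduction of Kühne and Yashfe [8].

**Lemma 6.** *For each prime $p$, approximate solvability of elementary systems is undecidable.*

*Proof.* There is a finitely presented sofic group with undecidable word problem ([10]; see [8, Theorem 2.12]). Include formal inverses among its generators, and include the words expressing that they are inverses among its relators. Given a word $v$, consider the equations
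$$\rho(X)=I\ \text{ for each relator }\rho,\qquad P_1(v(X)-I)Q_1+P_2(v(X)-I)Q_2=I.\tag{11}$$
The unknowns are one matrix for each generator, together with $P_1,P_2,Q_1,Q_2$.

Suppose $v=1$ in the group. Then $v$ arises from the empty word by some number $c$ of insertions and deletions of relators. In an $\eta$-approximate solution, each of these steps changes the matrix by rank at most $\eta N$. So $v(X)-I$ has rank at most $c\eta N$. The last equation then gives $N\le(2c+1)\eta N$, which fails for small $\eta$.

Suppose $v\ne1$. By soficity, for each $\eta>0$ the generators can be assigned permutations of some $N$ points so that every relator moves at most $\eta N$ points and $v$ fixes at most $\eta N$ points. For a permutation matrix $\Pi$, the rank of $\Pi-I$ is $N$ minus the number of cycles. So the relator equations hold up to rank $\eta N$, and $v(X)-I$ has rank at least $(1-\eta)N/2$. Choose the $P_i,Q_i$ so that the two summands in (11) are coordinate projections with disjoint supports covering at least $(1-\eta)N$ coordinates.

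Thus (11) is approximately solvable exactly when $v\neq1$.

To make the system elementary, introduce a variable for each subexpression and rewrite differences as sums. A repeated variable $X$ is replaced by a copy $X'=XJ$, where $J$ is a new variable with $J=I$. Rank errors at most add under sums and products, so approximate solvability is unchanged. ∎

### D. Proof of Theorem 1 and Its Consequences

For $m=5$, combine Lemma 6, Lemma 5 and Theorem 2. For $m>5$, give each further encoder one new private source, and add that source to the target. Such an encoder needs rate $1\le2d/3$. Fixing the new sources, at their best values in the vanishing-error case, turns any code into a code for the original model. So all four quantities in (1) are unchanged. ∎

**Corollary 1.** *Fix $q$ and consider models with five encoders.*

1. *No algorithm outputs, for every model, a rational number equal to $\mathcal C$. In particular, $\mathcal C$ is not always the value of a finite rational linear program computable from the model.*
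2. *It is undecidable whether the strong-partition bound of [3] is tight.*

*Proof.* The output of such an algorithm could be compared with $\mathcal C_{\rm cut}$, which proves part 1. The strong-partition bound is a computable rational number between $\mathcal C_{\rm cut}$ and $\mathcal C$ [1, Section III-B]. So $\mathcal C=\mathcal C_{\rm cut}$ if and only if that bound equals $\mathcal C_{\rm cut}$ and is tight. This proves part 2. ∎

By the equivalence in [1, Section II-B], both statements also hold for the computing capacity of vector-linear functions over single-sink networks with five intermediate nodes.

## V. Capacity Characterization for the Model $(s,3,\Omega,T)$

In this section $(i,j,l)$ denotes an ordering of $1,2,3$. We write $W_i$ and $W_{ij}$ for $W_{\{i\}}$ and $W_{\{i,j\}}$, and similarly for $E$. Put $\delta_{ij}=\dim(W_i\cap W_j)$. Models with fewer encoders are covered by adding idle ones.

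**Theorem 3.** *For every model $(s,3,\Omega,T)$ over any finite field, the rate region is the set of triples satisfying, for all orderings $(i,j,l)$,*
$$R_i\ge\dim W_i,\tag{12}$$
$$R_i+R_j\ge\dim W_{ij}+\delta_{ij},\tag{13}$$
$$R_1+R_2+R_3\ge r+\dim(W_i\cap W_{jl})+\delta_{jl},\tag{14}$$
$$2R_i+R_j+R_l\ge r+\dim(W_{ij}\cap W_{il})+\delta_{ij}+\delta_{il},\tag{15}$$
$$2(R_1+R_2+R_3)\ge2r+\dim(W_{12}\cap W_{13}\cap W_{23})+\delta_{12}+\delta_{13}+\delta_{23}.\tag{16}$$
*The region is the same under vanishing error. Every point of it with $kR_1,kR_2,kR_3$ integral is attained by a linear $k$-shot code.*

Hence $\mathcal C_\epsilon=\mathcal C=\mathcal C_{\rm lin}$. This value is the largest of the right-hand sides of (12)–(16), divided by $1,2,3,4,6$ respectively.

For example, the two most nontrivial models of [1] have $r=2$, all $W_i=0$, and $W_{12}=W_{13}$ of dimension one. Their capacity $3/4$ comes from (15), whose proof extends the counting argument of [1]. Inequality (13) corresponds to the two-encoder bound in [1] and [5].

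*Proof.* We first prove the converse, under vanishing error. Divide all entropies by $k$ and suppress terms $o(1)$. Put
$$\omega_i=h_K(Y_i),\qquad\omega_{ij}=h_{E_{ij}\cap K}(Y).$$
For a subspace $Q\subseteq W_\Gamma$, let $E_\Gamma(Q)=\{e\in E_\Gamma:eT\in Q\}$. Lemma 2, with $S=E_\Gamma(Q)$, gives
$$\dim Q+h_{E_\Gamma\cap K}(Y)\le\sum_{t\in\Gamma}h_{E_\Gamma(Q)}(Y_t).\tag{17}$$
The space $E_i(W_i\cap W_j)$ lies in $(E_{ij}\cap K)+E_j$. By (17) and Lemma 2, $\delta_{ij}\le h_{E_{ij}\cap K}(Y_i)\le\omega_{ij}$. Now (2) yields (12) and (13).

The variable $\boldsymbol x\bmod(E_{jl}\cap K)$ determines both $Y_i$ and $\boldsymbol x\bmod K$. By the chain rule, $h_K(Y)\ge\omega_i+\omega_{jl}$. With (2) for $\Gamma=[3]$, this gives
$$R_1+R_2+R_3\ge r+\omega_i+\delta_{jl}.\tag{18}$$

If $ST\subseteq W_{jl}$, then $S\subseteq K+E_{jl}$, and so $h_S(Y_i)\le\omega_i$. Use this observation in (17) for the three spaces $E_i(W_i\cap W_{jl})$, $E_{ij}(W_{ij}\cap W_{il})$ and $E_{12}(W_{12}\cap W_{13}\cap W_{23})$. We obtain
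$$\begin{aligned}\dim(W_i\cap W_{jl})&\le\omega_i,\\ \dim(W_{ij}\cap W_{il})+\delta_{ij}&\le R_i+\omega_j,\\ \dim(W_{12}\cap W_{13}\cap W_{23})+\delta_{12}&\le\omega_1+\omega_2.\end{aligned}$$
Combined with (18), these are (14), (15) and (16).

For achievability, note that replacing each $W_\Gamma$ by $W_\Gamma\otimes\mathbb F_q^k$ multiplies all dimensions by $k$. So it suffices to treat integers $R_i$ and to find spaces $B_i$ as in Lemma 1, with $k=1$ and $\dim B_i\le R_i$. The construction has three steps.

*Step 1: choosing functionals.* Let $\Sigma=W_1+W_2+W_3$. Put $N_i=(W_{jl}+W_i)^\perp\subseteq\Sigma^\perp$, and choose $L_i$ with $W_{jl}^\perp=N_i\oplus L_i$. Then $\dim L_i=\dim W_i-\dim(W_i\cap W_{jl})$.

A nonzero member of $L_i$ is nonzero on $W_i$ and vanishes on $W_j$ and $W_l$. So the sum $L_1+L_2+L_3+\Sigma^\perp$ is direct. Consequently $\Sigma$ has a complement $W'$ on which all the $L_i$ vanish, and we identify $\Sigma^\perp$ with the dual of $W'$. Directness also gives, for nonempty $J\subseteq[3]$,
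$$\dim\sum_{i\in J}N_i=r-\dim\bigcap_{i\in J}W_{[3]\setminus\{i\}}-\sum_{i\in J}\dim L_i.$$

Define
$$y_i=r-\dim L_i-(R_j+R_l-\delta_{jl}),\qquad y_i^+=\max(y_i,0).$$
Inequalities (13), (15) and (16) say precisely that $\sum_{i\in J}y_i\le\dim\sum_{i\in J}N_i$ for $|J|=1,2,3$. The same inequalities then hold for the $y_i^+$. By Rado's theorem [19], they allow us to choose $y_i^+$ functionals from each $N_i$ so that all the chosen functionals are linearly independent. (A related selection argument is used in [4].)

*Step 2: a first allocation.* By (12) and (14), $y_i^+\le R_i-\dim W_i$. Since $W_2+W_3\subseteq W_{23}$, inequality (14) also gives
$$\sum_i(R_i-\dim W_i)\ge r-\dim\Sigma=\dim W'.$$
We can therefore extend the chosen functionals to a basis of $\Sigma^\perp$ and split this basis into three groups. The $i$th group contains the functionals chosen from $N_i$ and has at most $R_i-\dim W_i$ members. The dual basis splits $W'$ as $W_1'\oplus W_2'\oplus W_3'$.

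Put $B_i^0=W_i\oplus W_i'$ and $u_i=R_i-\dim B_i^0\ge0$. The three spaces $B_i^0$ span $\mathbb F_q^r$. The space $W_{jl}+B_j^0+B_l^0$ is annihilated by $L_i$ and by the functionals chosen from $N_i$. Its dimension is therefore at most
$$r-\dim L_i-y_i=R_j+R_l-\delta_{jl}=\dim(B_j^0+B_l^0)+u_j+u_l.$$

*Step 3: using the spare symbols.* By Step 2, there are $u_j+u_l$ vectors of $B_i^0$, some possibly zero, whose span together with $B_j^0+B_l^0$ contains $W_{jl}$. Label them $b_{i\to j}^t$ for $1\le t\le u_j$ and $b_{i\to l}^t$ for $1\le t\le u_l$. Define
$$B_l=B_l^0+\mathrm{span}\{b^t_{i\to l}+b^t_{j\to l}:\ 1\le t\le u_l\}.$$
Then $\dim B_l\le R_l$. Since $b_{j\to l}^t\in B_j^0$, the sum $B_j+B_l$ contains every $b_{i\to l}^t$. By symmetry it contains every $b_{i\to j}^t$, and hence it contains $W_{jl}$. Lemma 1 completes the proof. ∎

## VI. Linear and Nonlinear Codes for the Model $(s,4,\Omega,T)$

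### A. The Linear Capacity Is Computable

**Theorem 4.** *For every model with at most four encoders over a finite field, $\mathcal C_{\rm lin}$ is rational and is attained by a code. There is an algorithm that computes it from the model.*

A *representation* $\mathbf D$ consists of finite-dimensional $\mathbb F_q$-spaces $D_0,\dots,D_m$ and linear maps $\iota_j:D_j\to D_0$ for $j\in[m]$. A morphism is a family of linear maps that commute with the $\iota_j$. Write $\hom(\mathbf D,\mathbf N)$ for the dimension of the space of morphisms, and put
$$\ker\mathbf D=\Big\{(d_1,\dots,d_m):\ \sum_j\iota_jd_j=0\Big\}.$$

Let $\Phi$ be the space of linear forms in the $s$ sources. Let $\Phi_j$ consist of the forms that encoder $j$ can evaluate, and let $\Phi_T$ be spanned by the columns of $T$. These spaces define a representation $\mathbf M=(\Phi/\Phi_T;\Phi_1,\dots,\Phi_m)$.

A morphism $\phi:\mathbf D\to\mathbf M$ induces a map $\hat\phi:\ker\mathbf D\to\Phi_T$ by $(d_j)\mapsto\sum_j\phi_j(d_j)$. For a subspace $\Lambda\subseteq\Phi_T^*$, define
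$$\mu_\Lambda(\mathbf D)=\dim\mathrm{span}\{\lambda\circ\hat\phi:\ \lambda\in\Lambda,\ \phi:\mathbf D\to\mathbf M\}.$$

**Lemma 7.** *For any $m$, $\mathcal C_{\rm lin}$ is the infimum of $\max_{j\in[m]}\dim D_j/k$ over all pairs $(\mathbf D,k)$ satisfying*
$$\mu_\Lambda(\mathbf D)\ge k\dim\Lambda\qquad\text{for all }\Lambda\subseteq\Phi_T^*.\tag{19}$$
*Each such pair yields a linear code of at most that rate.*

*Proof.* A linear $k$-shot code is a family of subspaces $D_j\subseteq\Phi_j^k$ whose sum contains $\Phi_T^k$ (cf. [4]). Take $D_0=(\Phi/\Phi_T)^k$. The coordinate projections are morphisms $\phi^1,\dots,\phi^k$ to $\mathbf M$, and the map $(\hat\phi^t)_t:\ker\mathbf D\to\Phi_T^k$ is onto. Its transpose is injective on $\Lambda^k$, which gives (19). Conversely, any $k$ morphisms for which this map is onto give a code, through the images of the $D_j$ in $\Phi_j^k$.

We use the noncommutative rank theorem [20], [21] in the following form. Let $\mathcal L$ be a linear space of maps $P\to Q$ such that, for every subspace $S\subseteq P$, the images of $S$ together span a space of dimension at least $\dim S$. Then for some $n$, some $n\times n$ matrix with entries in $\mathcal L$ is injective as a map $P^n\to Q^n$. Over a small field, one applies the theorem over an extension and represents its elements by matrices.

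Now assume (19). Let $\mathcal L$ consist of the maps
$$(\Phi_T^*)^k\to(\ker\mathbf D)^*,\qquad(\lambda_t)_t\mapsto\sum_t\lambda_t\circ\hat\phi^t,$$
with arbitrary morphisms $\phi^t$. Given $S\subseteq(\Phi_T^*)^k$, let $\Lambda$ be the sum of its coordinate projections. The images of $S$ span a space of dimension $\mu_\Lambda(\mathbf D)\ge k\dim\Lambda\ge\dim S$.

The transpose of the resulting injective matrix is a surjection $\ker(\mathbf D^n)\to\Phi_T^{kn}$ induced by $kn$ morphisms. It gives a $kn$-shot code with at most $n\dim D_j$ symbols at encoder $j$. ∎

All quantities in Lemma 7 can be written in terms of morphisms into finitely many fixed representations. First, $\dim D_j=\hom(\mathbf D,\mathbf S_j)$, where $\mathbf S_j$ has $\mathbb F_q$ at position $j$ and zero elsewhere.

Second, let $\lambda_1,\dots,\lambda_t$ be a basis of $\Lambda$, extended to functionals on $\Phi$. Let $\mathbf N_\Lambda$ have the space $(\Phi/\Phi_T)^t\oplus\mathbb F_q$ at position $0$ and $\Phi_j^t$ at position $j$, with maps
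$$(v_a)_a\mapsto\Big((v_a\bmod\Phi_T)_a,\ \sum_a\lambda_a(v_a)\Big).$$
A morphism $\mathbf D\to\mathbf N_\Lambda$ consists of morphisms $\phi^1,\dots,\phi^t$ to $\mathbf M$ and a functional $\chi$ on $D_0$ with $\chi\iota_j=\sum_a\lambda_a\phi_j^a$ for all $j$. Such a $\chi$ exists exactly when $\sum_a\lambda_a\circ\hat\phi^a=0$. It is then unique up to a morphism $\mathbf D\to\mathbf N_{\{0\}}$. Hence
$$\mu_\Lambda(\mathbf D)=t\hom(\mathbf D,\mathbf M)-\hom(\mathbf D,\mathbf N_\Lambda)+\hom(\mathbf D,\mathbf N_{\{0\}}).\tag{20}$$

**Lemma 8.** *Let $m=4$, and let $\mathbf N^1,\dots,\mathbf N^t$ be representations. The rational convex cone generated by all vectors $h(\mathbf D)=(\hom(\mathbf D,\mathbf N^a))_a$ is finitely generated, and generators can be computed.*

*Proof.* We use the classification of representations of the four subspace quiver [22], which holds over every field [23]. The Euler form $\langle\mathbf X,\mathbf N\rangle=\hom(\mathbf X,\mathbf N)-\dim\mathrm{Ext}^1(\mathbf X,\mathbf N)$ is bilinear in the dimension vectors. Put $\delta=(2;1,1,1,1)$. We need three standard facts.

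- An indecomposable $\mathbf N$ is preprojective, regular or preinjective according as $\langle\delta,\mathbf N\rangle$ is negative, zero or positive. In this order, there are no nonzero morphisms from a later class to an earlier one. Also, $\mathrm{Ext}^1(\mathbf X,\mathbf N)=0$ when $\mathbf X$ is in an earlier class than $\mathbf N$.
- The preprojectives form five series $\tau^{-n}\mathbf P_i$, and the preinjectives form five series $\tau^n\mathbf I_i$. Here $n\ge0$ and $\tau$ is the Auslander–Reiten translation. Their total dimensions lie between $n+1$ and $6n+5$. For $n>n'$, we have $\mathrm{Hom}(\tau^{-n}\mathbf P_i,\tau^{-n'}\mathbf P_{i'})=0$ and $\mathrm{Ext}^1(\tau^n\mathbf I_i,\tau^{n'}\mathbf I_{i'})=0$.
- The regular representations form a uniserial abelian category. It splits into infinitely many tubes, with no nonzero morphisms between different tubes. Three tubes have two simple objects, each of total dimension three, whose dimension vectors sum to $\delta$. Every other tube has one simple object, whose dimension vector is a multiple of $\delta$. The indecomposables with a given simple top form a series, indexed by their length $n$ in this category.

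In every series, raising $n$ by two adds a positive multiple of $\delta$ to the dimension vector.

By additivity we may take $\mathbf D$ and the $\mathbf N^a$ to be indecomposable. Over a finite field, decompositions can be found by exhaustive search. Let $b$ be the largest total dimension of the $\mathbf N^a$, and put
$$h_\infty=\big(\max\{\langle\delta,\mathbf N^a\rangle,0\}\big)_a.$$

Let $(\mathbf X_n)$ be a series and let $n>b$. If $\mathbf N^a$ is preprojective, then $\hom(\mathbf X_n,\mathbf N^a)=0$. If it is preinjective, then $\hom(\mathbf X_n,\mathbf N^a)=\langle\mathbf X_n,\mathbf N^a\rangle$. If it is regular, then $\hom(\mathbf X_{n+2},\mathbf N^a)=\hom(\mathbf X_n,\mathbf N^a)$, for the following reasons:

- For a preprojective series both numbers are Euler forms, and $\langle\delta,\mathbf N^a\rangle=0$.
- For a preinjective series both are zero.
- For a regular series every morphism factors through the quotient of length $b$.

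Thus $h(\mathbf X_{n+2})-h(\mathbf X_n)$ is a positive multiple of $h_\infty$.

If $\mathbf X$ lies in a tube with one simple object and that tube contains no $\mathbf N^a$, then $h(\mathbf X)$ is itself a positive multiple of $h_\infty$. Such tubes exist, so $h_\infty$ belongs to the cone. In every other series, the members with $n\le b+2$ have total dimension at most $(b+6)^2$. Hence the cone is generated by $h_\infty$ and the finitely many vectors $h(\mathbf D)$ with $\mathbf D$ of total dimension at most $(b+6)^2$. ∎

*Proof of Theorem 4.* Add idle encoders if needed, so that $m=4$. Apply Lemma 8 to $\mathbf M$, the $\mathbf S_j$, and the finitely many $\mathbf N_\Lambda$. By (20), $\dim D_j$ and $\mu_\Lambda(\mathbf D)$ are linear functions of $h(\mathbf D)$. Every point of the cone has a positive integer multiple of the form $h(\mathbf D)$, by taking direct sums.

By Lemma 7, $\mathcal C_{\rm lin}$ is therefore the minimum of $R$ over the cone, subject to $\dim D_j\le R$ for all $j\in[4]$ and $\mu_\Lambda\ge\dim\Lambda$ for all $\Lambda$. This is a finite rational linear program. A rational optimal point yields a code. ∎

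### B. Nonlinear Codes Can Do Better

**Theorem 5.** *For every sufficiently large prime $p$, there is a model $(6,4,\Omega,T)$ over $\mathbb F_p$ with $r=2$ such that*
$$\mathcal C\le\frac23+O\Big(\frac1{\log p}\Big)\qquad\text{and}\qquad\mathcal C_{\rm lin}\ge\frac7{10}.$$

*Proof.* Place one source $x_{ij}=-x_{ji}$ on each pair of encoders, and let $z_j=\sum_ix_{ji}$. Put $b=\lfloor p^{1/3}\rfloor\ge2$ and $\kappa=(1,b,b^2,-1-b-b^2)$. The target is $(z_2-bz_1,\ z_3-b^2z_1)$. It vanishes exactly when $z$ is a multiple of $\kappa$. No coordinate of $\kappa$ is zero, so the rows $T_{ij}$ of two edges with a common vertex are linearly independent.

For the lower bound, take spaces $B_i$ of dimension at most $n$ as in Lemma 1. Put
$$U_{ij}=\{e\in\mathbb F_p^k:\ T_{ij}\otimes e\in B_i\},\qquad U_i=\bigcap_{j\neq i}U_{ij}.$$
Since $T_{ij}\otimes\mathbb F_p^k\subseteq B_i+B_j$, we have $\dim U_{ij}\ge k-n$. The three rows at vertex $i$ satisfy one linear relation, and its coefficients are nonzero. So the kernel of the natural map $\bigoplus_{j\ne i}U_{ij}\to B_i$ is isomorphic to $U_i$. It follows that $\dim U_i\ge3k-4n$.

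Moreover, $\mathbb F_p^2\otimes U_i\subseteq B_i$. Hence
$$2n\ge\dim(B_1+B_2)+\dim(B_1\cap B_2)\ge k+\dim(U_1+U_2)+2\dim(U_1\cap U_2)\ge7k-8n,$$
which gives $n/k\ge7/10$.

For the upper bound we use intervals, following the idea of Con and Tamo [6]. Cut $\{0,\dots,p-1\}$ into $O(p^{2/3})$ intervals of at most $\lceil b/2\rceil$ integers each. Encoder $j$ reports the interval that contains $z_j/\kappa_j$.

Suppose two inputs give the same messages. Their tuples $z$ differ by $(\kappa_jd_j)_j$ for integers $d_j$ with $|d_j-d_4|\le b-1$. Since both tuples have sum zero,
$$(d_1-d_4)+b(d_2-d_4)+b^2(d_3-d_4)\equiv0\pmod p.$$
The left side has absolute value below $p$, so it is zero as an integer. Reducing modulo $b$ repeatedly gives $d_1=d_2=d_3=d_4$. The two inputs therefore have the same target value. Repeating this code over many shots gives the stated rate. ∎

## VII. Conclusion

We have shown that the number of encoders governs how far the compression of vector-linear functions can be characterized. With three encoders, five families of rank inequalities describe the whole rate region. With four, linear codes can be optimized by an algorithm but are no longer optimal. With five, no algorithm decides whether the cut-set bound is tight, for linear or for arbitrary codes.

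Two questions remain. The first is whether the capacity over all codes can be determined effectively for four encoders. The second is whether the five-encoder capacity can be approximated to a prescribed accuracy, since Theorem 1 concerns only its exact value.
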